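\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}

\title{A Short Proof of Asymptotic Consensus With Aperiodic Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper derives Nowak's four convergence criteria for averaging without
self-confidence from one elementary induction.
As in his work, positive weights are bounded away from zero, the network has an
aperiodic core, and only the leader of a cluster listens to other clusters.
Each cluster digraph may be coordinated or completely reducible, provided that
the edges occurring infinitely often weakly connect the clusters.
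If all are coordinated, the induction also bounds the rate of convergence.
An example shows that two of the originally stated rate bounds fail for two
clusters.
\end{abstract}

\section{Introduction}

A group of agents reaches asymptotic consensus when their real-valued states
tend to a common limit.
The usual mechanism, in models of flocks and opinions as well as in distributed
algorithms, is repeated averaging over a changing network.
Most analyses require self-confidence: every agent gives positive weight to its
own current value.
In the language of matrices, they concern backward products of stochastic
matrices with positive diagonals.

Nowak~\cite{Now13} replaced this requirement by an \emph{aperiodic core}, a
permanent sub-digraph through which a value can return to an agent that has
discarded it.
He proved convergence for a coordinated core, for coordinated communication
digraphs with a changing or a fixed leader, and for completely reducible
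cluster digraphs that are connected in the long run.
His proofs follow the supports of the columns of the matrix products.
They use eight lemmas and end in two separate arguments: a count of repeated
leaders in the coordinated case, and an analysis of the least positive entry of
a column in the completely reducible case.

We need a single lemma.
Start the agents at~$0$ or~$1$, and cover them by two sets, one with values
bounded away from~$0$ and one with values bounded away from~$1$.
The bounds persist as long as neither set communicates with its complement.
When one does, one of the sets gains a cluster, at the price of a fixed factor
in the bounds.
In the end one set contains all agents, so the range of values has shrunk.
Coordination and complete reducibility each take one sentence of this argument,
and they may alternate arbitrarily over time.
Supports, least positive entries, and coefficients of ergodicity are not used.

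We obtain all four convergence statements under their original hypotheses, and
the rate bound for a coordinated core.
The other two rate bounds contain a parameter that is the number of clusters in
the statements of~\cite{Now13}, but the number of agents in the proof.
With the number of agents, we prove both bounds.
With the number of clusters, both are undefined for one cluster, and we show
that both are false for two.
For three or more clusters we improve the bound for a changing leader, but we
do not decide the one for a fixed leader.

Section~\ref{sec:prelim} fixes the model and reviews the arguments on which
ours builds, and Section~\ref{sec:cores} recalls cores and clusterings.
The theorem and its entire proof are in Section~\ref{sec:main}.
Section~\ref{sec:rates} compares the rate bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Asymptotic Consensus}\label{sec:prelim}

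\subsection{Computational Model}

The set of agents is $[n]=\{1,\dots,n\}$ with $n\geq2$.
A \emph{synchronous setting} is a sequence $A(1),A(2),\dots$ of row stochastic
$n\times n$ matrices.
It has \emph{minimal confidence} $\alpha\in(0,1]$ if every positive entry is at
least~$\alpha$.
An \emph{execution} from time~$s$ is a sequence of vectors with
\[
x(t)=A(t)\,x(t-1)\qquad\text{for }t>s .
\]
Thus $x(t)=P(t,s)\,x(s)$, where $P(t,s)=A(t)\cdots A(s+1)$.
The setting \emph{reaches asymptotic consensus} if every execution from
time~$0$ converges to a multiple~$x^*$ of the all-ones vector~$\onevec$.
Its \emph{rate of convergence} is the supremum of
$\limsup_{t\to\infty}\lVert x(t)-x^*\rVert_2^{1/t}$ over these executions.

In a \emph{$B$-bounded} setting the update is
$x_i(t)=\sum_j A_{i,j}(t)\,x_j(t-\Delta_{i,j}(t))$, with integer delays
$1\leq\Delta_{i,j}(t)\leq\min\{B,t\}$.
We say that it has \emph{undelayed self-confidence} if $A_{i,i}(t)>0$ and
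$\Delta_{i,i}(t)=1$ for all~$i$ and~$t$.

The \emph{communication digraph}~$G(t)$ has an edge $(i,j)$ whenever
$A_{i,j}(t)>0$, that is, whenever $i$ listens to~$j$.
This edge \emph{leaves} a set~$U$ if $i\in U$ and $j\notin U$, and it
\emph{enters}~$U$ if $i\notin U$ and $j\in U$.
A digraph is \emph{$j$-coordinated} if all nodes have a path to~$j$, and
\emph{coordinated} if such a node~$j$ exists.
It is \emph{completely reducible} if its weakly connected components are
strongly connected, or equivalently if every edge lies on a cycle.

\subsection{Related Work}

With self-confidence, the following result is known.
Its coordinated case is due to Cao, Morse, and Anderson~\cite{CMA08}.
The completely reducible case is due to Hendrickx and Tsitsiklis~\cite{HT13}
and Touri and Nedi\'c~\cite{TN11} without delays, and to
Charron-Bost~\cite{CB13} with delays.

\begin{thm}[\cite{CMA08,HT13,TN11,CB13}]\label{thm:known}
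A $B$-bounded setting with undelayed self-confidence and minimal
confidence~$\alpha$ reaches asymptotic consensus if all $G(t)$ are coordinated,
or if all $G(t)$ are completely reducible and the edges that occur infinitely
often form a strongly connected digraph.
\end{thm}

We borrow three ideas from proofs in this area.
The first is to enlarge a set of agents whose values are bounded below, by
waiting for its next contact with the other agents.
Blondel, Hendrickx, Olshevsky, and Tsitsiklis~\cite{BHOT05} used it for
symmetric communication, also with delays; see
\cite[Theorem~3.4]{Ols10} and, for its extension to completely reducible
digraphs, \cite[Section~VI]{HT13}.
The second is to handle a changing leader by following two sets at once.
Charron-Bost, F\"ugger, and Nowak~\cite[Lemma~6]{CFN15} follow two disjoint
sets to show that a product of $n-1$ coordinated digraphs with self-loops is
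nonsplit.
They then apply Dobrushin's coefficient, and extend the result to delays by a
further reduction.
Our two covering sets are a dual form of theirs.
The third is to test contraction on vectors of zeros and ones, as
in~\cite[Lemma~6]{CB13}.

The convergence proofs just cited assume self-confidence.
Our contribution is the observation that the first two ideas fit into the same
induction, which runs directly on the values and needs no additional step for
cores and clusters.
We know of no earlier proof of the theorems on clusterings other than the
original one.
Charron-Bost~\cite[Theorem~5]{CB13} has a different hybrid of coordination and
complete reducibility, with self-confidence and a fixed coordinator.
The criterion of Paz et al.~\cite[Theorem~4.2]{PKRRV26} does not need
self-loops, but it assumes a uniform lower bound on cumulative influence, which
is the kind of estimate that has to be proved here.
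None of these results is used below.

\subsection{Elementary Properties of Averaging}

Let $z$ be an execution of a synchronous setting with minimal
confidence~$\alpha$.
An average of numbers that are at least~$c$ is at least~$c$, so
\begin{equation}\label{eq:closed}
\text{if $z(t)\geq c$ on $U$ and no edge of $G(t+1)$ leaves $U$, then
$z(t+1)\geq c$ on $U$.}
\end{equation}
Likewise, the intervals $[\min_i z_i(t),\max_i z_i(t)]$ are nested.
We denote their lengths by $\delta(z(t))$, where
$\delta(v)=\max_i v_i-\min_i v_i$.
If $z$ is nonnegative, then keeping one term of the average gives
\begin{equation}\label{eq:edge}
z_i(t+1)\geq\alpha\, z_j(t)\qquad\text{for every edge $(i,j)$ of $G(t+1)$.}
\end{equation}

\section{Aperiodic Cores and Clusterings}\label{sec:cores}

The following notions are Nowak's.
A \emph{spanning core} is a digraph~$H$ on~$[n]$ that is contained in
every~$G(t)$.
Let $\CC$ be a partition of~$[n]$ into $m$ \emph{clusters}, each with a
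designated member, its \emph{leader}.
Write $\ell(i)$ for the leader of the cluster of~$i$.
The core is \emph{$\CC$-aperiodic} if every~$i$ has a path to~$\ell(i)$ in~$H$
within its cluster, and the strongly connected component of every leader in~$H$
is primitive.
Primitivity means that any two nodes of the component, equal or not, are joined
by walks of all sufficiently large lengths.

Hence there is a least integer $\tau\geq0$ such that $H$ has a walk of
length~$k$ from~$i$ to~$\ell(i)$ for all~$i$ and all $k\geq\tau$.
The exponent~$T(H)$ of~\cite{Now13} asks for such walks between all pairs of
nodes joined by a path, so $\tau\leq T(H)$.
Applying~\eqref{eq:edge} along these walks shows that every nonnegative
execution satisfies
\begin{equation}\label{eq:core}
z_i(t+k)\geq\alpha^k z_{\ell(i)}(t)\qquad\text{for all $i$ and all $k\geq\tau$.}
\end{equation}
This is our only use of the core.

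A digraph \emph{respects}~$\CC$ if every edge leaving a cluster starts at that
cluster's leader.
Contracting each cluster of~$G(t)$ to a node gives the \emph{cluster digraph}
at time~$t$.
Let $G_\infty$ be the digraph on the clusters whose edges are those that occur
in infinitely many cluster digraphs.

Here are the four convergence statements that we reprove.
Their rates are treated in Section~\ref{sec:rates}.

\begin{thm}[{Nowak \cite[Theorems 11, 12, 17, and 19]{Now13}}]\label{thm:nowak}
Consider a synchronous setting with minimal confidence~$\alpha$ and a
$\CC$-aperiodic spanning core, in which every $G(t)$ respects~$\CC$.
Each of the following conditions implies asymptotic consensus:
\begin{enumerate}
\item[(a)] There is only one cluster. (Such a $\CC$ exists exactly when the
core is $j$-coordinated for some~$j$ whose component is primitive.)
\item[(b)] Every $G(t)$ is coordinated.
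\item[(c)] Every $G(t)$ is $j$-coordinated for the same~$j$.
\item[(d)] Every cluster digraph is completely reducible, and $G_\infty$ is
weakly connected.
\end{enumerate}
\end{thm}

\section{Coordinated or Completely Reducible Cluster Digraphs}\label{sec:main}

Set
\[
L=\tau+(m-1)(\tau+1)=m(\tau+1)-1 .
\]
We have $L\geq1$, because $\tau=0$ forces $m=n\geq2$.

\begin{thm}\label{thm:main}
Consider a synchronous setting with minimal confidence~$\alpha$ and a
$\CC$-aperiodic spanning core, in which every $G(t)$ respects~$\CC$.
Suppose that each cluster digraph is coordinated or completely reducible, and
that $G_\infty$ is weakly connected.
Then the setting reaches asymptotic consensus.
If all cluster digraphs are coordinated, its rate of convergence is at most
$1-\alpha^L/L$.
\end{thm}

If all cluster digraphs are coordinated, then $G_\infty$ is automatically
weakly connected, since one of them occurs infinitely often.
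This is the situation in cases (a), (b), and~(c) of Theorem~\ref{thm:nowak}.
Theorem~\ref{thm:main} therefore contains all four cases.
It also gives Theorem~\ref{thm:known}, in the following form.

\begin{cor}\label{cor:delays}
A $B$-bounded setting with undelayed self-confidence and minimal
confidence~$\alpha$ reaches asymptotic consensus if each $G(t)$ is coordinated
or completely reducible and the edges that occur infinitely often form a weakly
connected digraph on~$[n]$.
If all $G(t)$ are coordinated, the rate is at most $1-\alpha^{nB-1}/(nB-1)$.
\end{cor}

\begin{proof}
We use the reduction of~\cite{CMA08}.
For $0\leq d<B$, let a node $(i,d)$ hold $x_i(\max\{t-d,0\})$ at time~$t$.
Node $(i,0)$ gives weight $A_{i,j}(t)$ to $(j,\Delta_{i,j}(t)-1)$, and for
$d\geq1$ node $(i,d)$ copies $(i,d-1)$.
The nodes $(i,\cdot)$ form a cluster with leader $(i,0)$.
The copying edges and the loops at the leaders form a core with $\tau=B-1$, and
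the cluster digraphs are the original~$G(t)$.
Apply Theorem~\ref{thm:main}.
\end{proof}

A bound of this order for coordinated digraphs with delays already appears
in~\cite{CFN15}.
The remainder of the section proves Theorem~\ref{thm:main}.

\begin{lem}\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:main}, every execution from a time~$s$
with $x(s)\in\{0,1\}^n$ satisfies $\delta(x(t))\leq1-\alpha^L$ for all
large~$t$.
If all cluster digraphs are coordinated, this holds for all $t\geq s+L$.
\end{lem}

\begin{proof}
Both $x$ and $y=\onevec-x$ are nonnegative executions.
We maintain a time~$t$, a number $c>0$, and two unions of clusters $U$ and~$V$
such that
\begin{equation}\label{eq:inv}
U\cup V=[n],\qquad x(t)\geq c\ \text{ on }U,\qquad y(t)\geq c\ \text{ on }V .
\end{equation}
By~\eqref{eq:core}, we can begin with $t=s+\tau$, $c=\alpha^\tau$,
$U=\{i : x_{\ell(i)}(s)=1\}$, and $V=[n]\setminus U$.

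Suppose that neither set is~$[n]$, so that neither is empty.
As $G_\infty$ is weakly connected, there is a first time $r>t$ at which an edge
of~$G(r)$ enters or leaves one of the two sets.
By~\eqref{eq:closed}, the bounds~\eqref{eq:inv} still hold at time $r-1$.
Moreover, some edge of~$G(r)$ \emph{enters} one of the sets:
\begin{itemize}
\item If the cluster digraph is coordinated, one of the sets contains a cluster
that all clusters can reach, and a path to it from outside enters that set.
\item If the cluster digraph is completely reducible, any of its edges that
leaves one of the sets lies on a cycle, and this cycle enters that set again.
\end{itemize}
By symmetry, assume that an edge $(l,j)$ enters~$U$.
It leaves the cluster~$C$ of~$l$, so $l$ is the leader of~$C$, and
$x_l(r)\geq\alpha c$ by~\eqref{eq:edge}.
Now apply~\eqref{eq:core} on~$C$ from time~$r$ with $k=\tau$, and on $U$
and~$V$ from time $r-1$ with $k=\tau+1$:
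\[
x(r+\tau)\geq\alpha^{\tau+1}c\ \text{ on }U\cup C,\qquad
y(r+\tau)\geq\alpha^{\tau+1}c\ \text{ on }V .
\]
So \eqref{eq:inv} holds with $(t,c,U)$ replaced by
$(r+\tau,\alpha^{\tau+1}c,U\cup C)$.

Each such step adds a cluster to $U\cap V$.
If $U\cap V$ contains $m-1$ clusters, then a set containing the remaining one
equals~$[n]$.
Hence $U=[n]$ or $V=[n]$ after at most $m-1$ steps, and at that point
$c\geq\alpha^L$.
From then on the values of~$x$ all lie in $[\alpha^L,1]$ or all lie in
$[0,1-\alpha^L]$.

If all cluster digraphs are coordinated, the first item above shows that
$r=t+1$ in every step, so the process ends by time $s+L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given~$s$, the lemma provides a time $t>s$ such that
$\delta(P(t,s)v)\leq1-\alpha^L$ for each of the finitely many $v\in\{0,1\}^n$.
Since $\delta$ is convex, the same holds for all $v\in[0,1]^n$.
Any vector $x(s)$ can be written as $a\onevec+\delta(x(s))\,v$ with $a\in\IR$
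and $v\in[0,1]^n$, so every execution satisfies
\[
\delta(x(t))\leq(1-\alpha^L)\,\delta(x(s)) .
\]
By iteration, the nested intervals $[\min_i x_i(t),\max_i x_i(t)]$ shrink to a
point, which is asymptotic consensus.
In the coordinated case we can always take $t=s+L$.
Then
$\lVert x(t)-x^*\rVert_2\leq\sqrt n\,(1-\alpha^L)^{\lfloor t/L\rfloor}\delta(x(0))$
for all~$t$, and the rate is at most $(1-\alpha^L)^{1/L}\leq1-\alpha^L/L$ by
Bernoulli's inequality.
\end{proof}

\section{Rates of Convergence}\label{sec:rates}

Write $T=T(H)$ and $\rho(K)=1-\alpha^K/K$, an increasing function of $K\geq1$.
The rate bounds stated in~\cite{Now13} for cases (a), (b), and~(c) of
Theorem~\ref{thm:nowak} are, respectively,
\begin{equation}\label{eq:rates}
\rho(T),\qquad \rho\big((N-1)^2(T+1)\big),\qquad \rho\big((N-1)(T+1)\big) .
\end{equation}
The statements there take $N=m$, while the proof declares that $N=n$.
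No rate is claimed in case~(d).

\begin{cor}\label{cor:rates}
The bound in~\eqref{eq:rates} for case~(a) holds.
The bounds for cases (b) and~(c) hold with $N=n$.
The bound for case~(b) also holds with $N=m$ if $m\geq3$.
\end{cor}

\begin{proof}
The rate is at most $\rho(L)$.
If $m=1$, then $L=\tau\leq T$.
If $m\geq3$, then $L<m(T+1)\leq(m-1)^2(T+1)$.
For $N=n$ it suffices to prove the smaller bound $\rho((n-1)(T+1))$ in
case~(b).
If $m<n$, then $L<(n-1)(T+1)$.
If $m=n$, every agent is a leader, so the induction in Lemma~\ref{lem:main} can
begin with $t=s$ and $c=1$.
This replaces $L$ by $(n-1)(\tau+1)$ throughout.
\end{proof}

For $N=m=1$ the last two expressions in~\eqref{eq:rates} are undefined.
For $N=m=2$ and $T=1$ both equal $1-\alpha^2/2$, and this bound is false.

\begin{prop}\label{prop:counter}
For every sufficiently small $\alpha>0$ there is a setting as in
Theorem~\ref{thm:nowak}(c), with $n=6$, $m=2$, and $T(H)=1$, whose rate of
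convergence exceeds $1-\alpha^2/2$.
\end{prop}

\begin{proof}
The clusters are $\{l,a,b\}$ and $\{l',a',b'\}$, with leaders $l$ and~$l'$.
The core consists of the six edges $(i,\ell(i))$, two of which are loops.
Every nonempty walk in it ends at the leader of its first node, so
$T(H)=\tau=1$, just as for the core of a $2$-bounded setting in~\cite{Now13}.

We denote the value of an agent by its name and define three update rules.
The primed agents follow the same rules with primed and unprimed letters
exchanged.
\[
\begin{array}{l|lll}
 & \text{new }l & \text{new }a & \text{new }b\\ \hline
\text{hold} & \alpha l+(1-2\alpha)a+\alpha b' & \alpha l+(1-\alpha)a & \alpha l+(1-\alpha)b\\
\text{flip} & \alpha l+(1-\alpha)a' & \alpha l+(1-\alpha)a & \alpha l+(1-\alpha)b\\
\text{store} & (1-\alpha)l+\alpha a' & l & \alpha l+(1-\alpha)a
\end{array}
\]
The setting repeats the five steps hold, hold, flip, flip, store.
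For $\alpha\leq1/3$ it has minimal confidence~$\alpha$.
Every communication digraph contains the core, respects the clusters, and is
$l$-coordinated.

Take $(l',a',b')=-(l,a,b)$ initially.
The rules preserve this relation, so the consensus value is~$0$.
Suppose that a period starts with $(l,a,b)$ in
\[
Q=\big\{(l,1,b) : |l-1|\leq3\alpha^2,\ |b+1|\leq5\alpha\big\} .
\]
All implied constants below are absolute.
At the start and after each of the two holds, we have $l=1+O(\alpha^2)$,
$a=1+O(\alpha^3)$, and $b=-1+O(\alpha)$.
The other three steps give the following values, each up to $O(\alpha^3)$.
The omitted values of~$b$ do not affect the last row.
\[
\begin{array}{l|lll}
 & l & a & b\\ \hline
\text{first flip} & -1+2\alpha & 1 & \\
\text{second flip} & -1+2\alpha^2 & 1-2\alpha+2\alpha^2 & \\
\text{store} & -1+4\alpha^2 & -1+2\alpha^2 & 1-4\alpha+4\alpha^2
\end{array}
\]
The period thus ends at
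\[
-\lambda\cdot\big(1-2\alpha^2+O(\alpha^3),\ 1,\ -1+4\alpha+O(\alpha^2)\big),
\qquad \lambda=1-2\alpha^2+O(\alpha^3) ,
\]
which lies in $-\lambda Q$ when $\alpha$ is small.
By linearity and induction, there is an absolute constant~$D$ such that
$|a|\geq(1-2\alpha^2-D\alpha^3)^k$ after $k$ periods.
The rate is therefore at least
\[
(1-2\alpha^2-D\alpha^3)^{1/5}=1-\tfrac25\alpha^2+O(\alpha^3) ,
\]
which exceeds $1-\alpha^2/2$ for small~$\alpha$.
\end{proof}

Two rate claims of~\cite{Now13} are neither proved nor refuted here.
One is the bound for case~(c) with $N=m\geq3$, where our exponent~$L$ may be
larger than the stated one by up to~$T$.
The other is its analogue $\rho((n-1)B)$ for delays $B\geq2$ (Corollary~18
there, and Corollary~13 for $n=2$), where Corollary~\ref{cor:delays} gives
$\rho(nB-1)$.

\section{Conclusion}\label{sec:conclusion}

An aperiodic core enters the proof only through inequality~\eqref{eq:core}: a
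lower bound on a leader becomes, a fixed time later and up to a fixed factor, a
lower bound on its whole cluster.
Coordination and complete reducibility serve only to supply an edge entering
one of two sets that cover the agents.
With these two facts, one induction on clusters proves all four of Nowak's
convergence criteria.

\end{document}
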